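\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\sumv}{sum}
\DeclareMathOperator{\snd}{snd}
\newcommand{\G}{\mathcal{G}}

\title{\bf Saving half of the avoidable subsidies for envy-freeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ agents with non-negative additive valuations for indivisible items, scaled so that nobody values the set of all items above $1$. Envy can always be eliminated by giving everything to one agent and paying at most $1$ to each of the others. The minimum total subsidy $\chi$ may be far smaller, but it is NP-hard to compute. We ask how much of the avoidable spending $n-\chi$ an efficient algorithm can actually avoid.

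Up to lower-order terms, and unless $\mathrm{P}=\mathrm{NP}$, the answer is exactly one half. On the positive side, we give a polynomial-time algorithm that eliminates envy with total subsidy at most $(n+\chi)/2+o(n)$. On the negative side, for all fixed rational $\alpha\in[0,1)$ and $\epsilon>0$, it is NP-hard to distinguish $\chi\le\alpha n$ from $\chi\ge(\frac{1+\alpha}{2}-\epsilon)n$. The same threshold holds for the largest individual payment. For normalized valuations, this shows that the approximation threshold of the subsidy minimization problem of Caragiannis and Ioannidis is $1/2$.
\end{abstract}

\section{Introduction}
When indivisible items cannot be divided without envy, an outside sponsor can restore fairness by paying the agents. The sponsor would like to pay little. Caragiannis and Ioannidis~\cite{CI21} formalized this goal as the problem SMEF (Subsidy Minimization for Envy-Freeness). Its optimum $\chi$ is the smallest total subsidy with which some allocation becomes envy-free.

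Deciding whether $\chi=0$ is NP-hard, so they measure errors additively. Their benchmarks are $\max v$, the largest value an agent has for the set of all items, and $\sumv v$, the sum of these values over the $n$ agents. For constant $n$ they obtain error $\epsilon\max v$. For general $n$, their algorithm gives all items to one agent and pays $\max v$ to everybody else. Their hardness result excludes errors of $3\cdot10^{-4}\sumv v$ and of a small constant times $\max v$.

We look at that simple algorithm from the sponsor's side. It spends about $n\max v$, and $n\max v-\chi$ of this amount is avoidable. \emph{What fraction of the avoidable spending can be avoided in polynomial time?} The results above are consistent with almost none of it and with almost all of it.

We show that, for non-negative additive valuations, the fraction is one half. Our algorithm (Theorem~\ref{thm:upper}) pays at most
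\[
\frac{n\max v+\chi}{2}+O\!\left(n^{59/60}\log n\right)\max v .
\]
Our hardness result (Theorem~\ref{thm:hard}) matches this bound up to $\epsilon n\max v$, and it does so for every level $\alpha n\max v$ of the optimum. In particular, even when an envy-free allocation exists, it is NP-hard to find a solution that pays less than $(\frac12-\epsilon)n\max v$. Analogous bounds hold for the largest payment.

The results also settle the constant in the additive guarantees of~\cite{CI21} in two settings. Against $\max v$, the threshold is $(\frac12\pm\epsilon)n$, where the previous bounds were a small constant and $n-1$. Against $\sumv v$, for normalized valuations (all agents have the same total value), it is $\frac12\pm\epsilon$, where the simple algorithm gives about $1$.

\subsection{Related work}
The subsidy model is due to Halpern and Shah~\cite{HS19}. Brustle et al.~\cite{BDN20} showed, using repeated maximum-weight matchings, that no agent needs more than the largest value of a single item. Bredereck et al.~\cite{BDI26} derive agent-specific bounds from their analysis. Recent work extends the bound to mixtures of goods and chores~\cite{LMS26} and obtains a logarithmic analogue for monotone valuations~\cite{DMS26}. These guarantees concern the worst case and do not refer to the optimum of the given instance. The optimum has been studied for house allocation~\cite{CLS24,DLW26} and for random valuations~\cite{W26}. To our knowledge, the bounds of~\cite{CI21} remain the best ones relative to $\chi$ for general instances.

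We borrow several ideas. The last step of our algorithm is the procedure of~\cite{BDN20}, applied to sets of items and with a sharper analysis. We use prices in the assignment game~\cite{SS71}, their relation to marginal contributions~\cite{L83}, and the Hungarian method~\cite{K55}. Dupr\'e la Tour and Suzuki~\cite{DS26} also bound subsidies through the prices of a partition. In our reduction, agents who need either one large item or many small ones resemble those in max-min allocation~\cite{CCK09}. The trees that eliminate labels are inspired by the small fixing sets of Austrin, Guruswami, and H\aa stad~\cite{AGH17}. Decoding from lists that cannot be pairwise disjoint follows Feige~\cite{F98}.

\subsection{Roadmap}
Section~\ref{sec:prelim} contains definitions and a warmup that handles the largest payment. The algorithm for the total subsidy is in Section~\ref{sec:alg} and the matching hardness result is in Section~\ref{sec:hard}. Section~\ref{sec:end} lists what remains open.

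\section{Preliminaries}\label{sec:prelim}
There are $n\ge2$ agents and a set $M$ of items. Agent $i$ has an additive valuation $v_i$ with non-negative rational values. We write $\max v=\max_i v_i(M)$ and $\sumv v=\sum_i v_i(M)$. \emph{From now on we scale the valuations so that $\max v=1$.} They are \emph{normalized} if $v_i(M)=1$ for all $i$.

An allocation $X=(X_1,\dots,X_n)$ is a partition of $M$. Together with payments $\pi\ge0$, it forms an \emph{envy-free pair} if $v_i(X_i)+\pi_i\ge v_i(X_j)+\pi_j$ for all $i,j$. We denote by $\chi$ the minimum of $\sum_i\pi_i$ over all envy-free pairs, and by $\mu$ the minimum of $\max_i\pi_i$. The \emph{envy graph} of $X$ is the complete directed graph on the agents in which edge $(i,j)$ has weight $v_i(X_j)-v_i(X_i)$.

\begin{theorem}[\cite{HS19}]\label{thm:hs}
If the envy graph of $X$ has no cycle of positive weight, then $X$ becomes envy-free when each agent is paid the maximum weight of a simple, possibly empty, path that starts at her. These payments can be computed in polynomial time.
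\end{theorem}

For $B\subseteq M$, let $\snd(B)$ be the second largest of the numbers $v_1(B),\dots,v_n(B)$, counted with multiplicity. For an item $g$, let $w(g)=\max_i v_i(g)$ and $s(g)=\snd(\{g\})$. Define
\[
U=\max\left\{\tfrac12,\ \max_{g}s(g)\right\},\qquad F=2U-1,\qquad b(g)=\min\{F,w(g)\}.
\]
We extend $w$, $s$, and $b$ additively to sets. The following lemma is our only lower bound on the optimum.

\begin{lemma}\label{lem:opt}
$\mu\ge F$ and $\chi\ge nF-b(M)$.
\end{lemma}
\begin{proof}
Assume $F>0$, as otherwise there is nothing to prove. Let $(X,\pi)$ be envy-free. Some item is worth at least $U$ to two agents, and one of them, say $i$, does not get it. Then $v_i(X_i)\le1-U$, so $\pi_i\ge U-(1-U)=F$. No agent $j$ envies $i$. Hence $\pi_j\ge F-\min\{F,v_j(X_j)\}\ge F-b(X_j)$, and we sum over $j$.
\end{proof}

We will group items into disjoint \emph{packs}, which may be empty. For a family $\G$ of packs, let $\Phi(\G)$ be the maximum weight of a matching between agents and packs, where the pair $(i,G)$ has weight $v_i(G)$. The \emph{contribution} of a pack $G$ is $\Delta(G)=\Phi(\G)-\Phi(\G\setminus\{G\})\ge0$.

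\begin{lemma}\label{lem:iter}
Let $\G$ be a partition of $M$ into packs with $\snd(G)\le\tau$ for all $G\in\G$. We can compute in polynomial time an envy-free pair in which every payment is at most $\tau$ and the total is at most $n\tau-\sum_{G\in\G}\min\{\tau,\Delta(G)\}$.
\end{lemma}
\begin{proof}
Add empty packs until the number of packs is $nT$ for an integer $T$. In each round $t=1,\dots,T$, compute a maximum-weight matching between the agents and the remaining packs that covers all agents, and give agent $i$ her matched pack $G_i^t$. Set $G_i^{T+1}=\emptyset$. The weight of a cycle in the envy graph is a sum of $T$ terms, one per round. Each term is non-positive by the optimality of that round's matching. So Theorem~\ref{thm:hs} applies.

Consider a simple path $i_0,\dots,i_r$ with $r\ge1$, and write $j=i_{r-1}$ and $\ell=i_r$. Its weight is $\sum_t\omega_t$, where
\[
\omega_t=\sum_{h<r}\left(v_{i_h}(G^t_{i_{h+1}})-v_{i_h}(G^t_{i_h})\right).
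\]
We modify the matching of round $t$ in two ways. In the first, each $i_h$ with $h<r$ takes $G^t_{i_{h+1}}$, and $\ell$ takes $G^{t+1}_\ell$. In the second, each $i_h$ with $h<r-1$ takes $G^t_{i_{h+1}}$, agent $j$ takes $G_\ell^{t+1}$, and $\ell$ keeps her pack. Neither matching uses $G^t_{i_0}$. So the weight drops by at least $d_t$, where $d_1=\Delta(G^1_{i_0})$ and $d_t=0$ for $t>1$. That is,
\[
\omega_t\le v_x(G_\ell^t)-v_x(G_\ell^{t+1})-d_t\qquad\text{for both }x\in\{j,\ell\}.
\]
Summing over $t$ bounds the weight of the path by $\min\{v_j(G^1_\ell),v_\ell(G^1_\ell)\}-d_1\le\tau-d_1$. Thus agent $i$ is paid at most $\tau-\min\{\tau,\Delta(G_i^1)\}$. Packs that are not matched in the first round have contribution $0$, so the bound on the total follows.
\end{proof}

As a warmup, let every item be a pack of its own and apply Lemmas~\ref{lem:opt} and~\ref{lem:iter}.

\begin{corollary}\label{cor:max}
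We can compute in polynomial time an envy-free pair in which every payment is at most $\max_g s(g)\le(1+\mu)/2$.
\end{corollary}

If $\chi=0$, this gives a total of at most $n/2$. In general it is not enough, because $\mu$ can be $1$ while $\chi$ is only $1$. This happens when two agents want only the same item and every other agent has a private item of value $1$.

\section{An approximation algorithm}\label{sec:alg}
Suppose that we can partition $M$ into packs with $\snd(G)\le U$ whose contributions, capped at $U$, add up to $b(M)/2$. By Lemmas~\ref{lem:opt} and~\ref{lem:iter}, the total subsidy is then at most
\begin{equation}\label{eq:goal}
nU-\frac{b(M)}2=\frac n2+\frac{nF-b(M)}{2}\le\frac{n+\chi}{2}.
\end{equation}
We will achieve this up to $o(n)$, using prices to certify the contributions.

A \emph{market} consists of disjoint packs with prices $q(G)\in[0,1]$, utilities $u_i\ge0$, and a matching between agents and packs. We require that $u_i\ge v_i(G)-q(G)$ for all $i$ and $G$, that equality holds for matched pairs, and that unmatched agents have utility $0$. Items that belong to no pack are \emph{loose}.

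We first build a market with high prices in which items may be loose. We then put the loose items into packs while keeping almost all prices.

\subsection{A market with high prices}
The natural attempt is to let each agent buy half of the items for which she is the highest bidder. The only obstacle turns out to be parity.

Fix an agent $i$ and a set $R$ of items, each worth at most $U$ to her. Call an item \emph{large} if $v_i(g)>F$, and \emph{small} otherwise. Let $\beta_i(R)=\sum_{g\in R}\min\{F,v_i(g)\}$. We call $R$ \emph{lumpy} if $v_i(R)>1-F$ and, for some $j\ge2$, it has exactly $2j-1$ large items, any $j$ of which are together worth more than $U$.

\begin{lemma}\label{lem:split}
If $R$ is not lumpy, we can find in polynomial time a set $G\subseteq R$ with $\beta_i(R)/2\le v_i(G)\le U$.
\end{lemma}
\begin{proof}
We use the following balancing step. Suppose that a set is divided into couples of (possibly empty) subsets, and the two subsets of each couple differ in value by at most $F$. Go through the couples, always adding the more valuable subset to the currently poorer side and the other subset to the other side. This produces two sides that differ by at most $F$. A small item can be coupled with $\emptyset$.

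Let $\sigma$ be the total value of the small items. If there are $2j$ large items, take the $j$ least valuable ones, together with the richer side of a balanced split of the small items. The value is at least $jF+\sigma/2=\beta_i(R)/2$ and at most $(v_i(R)+F)/2\le U$.

Now let there be $2j-1$ large items, so that $\beta_i(R)/2=(j-\frac12)F+\sigma/2$. Let $L_h$ be the set of the $h$ least valuable large items. Note that $v_i(L_{j-1})\le\frac12$.

\emph{Case 1: $\sigma\le F$.} Then $\beta_i(R)/2\le jF$. If $v_i(L_j)\le U$, take $L_j$. Otherwise $j\ge2$. If $v_i(L_1)<2F$, then $v_i(R)\ge2v_i(L_j)-v_i(L_1)>1-F$, and $R$ would be lumpy. Hence $v_i(L_{j-1})\ge2(j-1)F\ge jF$, and we take $L_{j-1}$.

\emph{Case 2: $\sigma>F$ and some item is worth at least $2F$.} Then $\beta_i(R)\le1-F$. Start with $L_{j-1}$ and add small items as long as the value stays at most $U$. If all of them are added, the value is at least $(j-1)F+\sigma\ge\beta_i(R)/2$. Otherwise it exceeds $U-F=(1-F)/2$.

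\emph{Case 3: $\sigma>F$ and all items are worth less than $2F$.} Couple $2j-2$ of the large items with each other. Let $x$ be the value of the last one. Collect small items until their value first reaches $x-F$. It then lies in $[x-F,x)$, so we can couple them with the last large item. Couple the other small items with $\emptyset$ and balance. The richer side has value between $v_i(R)/2$ and $U$.
\end{proof}

Call agent $i$ \emph{heavy} if she values some item $h_i$ above $U$. This item is unique, and no other agent values it above $U$.

\begin{lemma}\label{lem:market}
We can compute in polynomial time a market with $n$ packs, in which agent $i$ is matched to $G_i$, and quotas $c_i\le\frac12$ with $\sum_ic_i=b(M)/2$, such that the following hold.
\begin{enumerate}
\item[(a)] Every pack has $\snd(G_i)\le U$.
\item[(b)] If $i$ is not heavy, then $q(G_i)\ge c_i$, and $G_i$ can be split into two pieces, each worth at most $U$ to every agent.
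\item[(c)] If $i$ is heavy, then $G_i=\{h_i\}$. Moreover, $v_i(h_i)-v_i(B)\ge c_i$ whenever $B\subseteq M\setminus\{h_i\}$ is a single loose item or contains no loose item.
\end{enumerate}
\end{lemma}
\begin{proof}
Partition $M$ into sets $W_1,\dots,W_n$ so that $v_i(g)=w(g)$ for $g\in W_i$. Agents will \emph{offer} some of these items to others. The \emph{list} $R_i$ consists of $W_i$ and the items offered to $i$. When $R_i$ is lumpy, $j$ denotes its parameter and $\sigma$ the value of its small items. Any $j$ of its large items are worth more than $U$, so
\begin{equation}\label{eq:rest}
v_i(B)<1-U\le U\quad\text{for every $B\subseteq M$ with at most $j-1$ large items of $R_i$.}
\end{equation}

\paragraph{Offers.} Agent $k$ is \emph{stuck} if she is not heavy, $R_k$ is lumpy, she has received at most one offer, and $s(J)>U$ for every set $J$ of $j$ large items of $W_k$. The last condition can be tested by sorting.

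A stuck agent has at least $2j-2\ge j$ large items in $W_k$. Any one of them, $g$, lies in such a set $J$. By~\eqref{eq:rest},
\[
s(g)>U-w(J\setminus\{g\})>U-(1-U)=F.
\]
She reserves the set $K_k$ of the $j-1$ large items of $W_k$ with the greatest \emph{advantage} $w(g)-s(g)$. Of the other large items of $W_k$, she offers two if she has received no offer, and one if she has received one. An item $g$ is offered to an agent $i\ne k$ with $v_i(g)=s(g)$. It is therefore large for $i$.

We repeat this as long as some stuck agent has not made her offers. A lumpy list is worth more than $1-F$ to its owner, so she can receive no further offer. Thus a stuck agent stays stuck, and the process ends after at most $n$ steps.

If $i$ has received $r_i$ offers and made $o_i$ offers, set
\[
c_i=\frac{b(W_i)}2+\frac{(r_i-o_i)F}{4}=\frac{\beta_i(R_i)}{2}-\frac{(r_i+o_i)F}{4}.
\]
The first expression gives $\sum_ic_i=b(M)/2$. The second gives $c_i\le\beta_i(R_i)/2\le\frac12$. It also gives $c_i\le(j-1)F+\sigma/2$ whenever $R_i$ is lumpy and $r_i+o_i\ge2$.

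\paragraph{Packs and prices.} There are five types of agents; those of types 2--5 are not heavy.
\begin{enumerate}
\item $i$ is heavy. Then $G_i=\{h_i\}$.
\item $R_i$ is not lumpy. Then $G_i$ is given by Lemma~\ref{lem:split}.
\item $R_i$ is lumpy and $r_i\ge2$. Then $G_i$ consists of any $j-1$ large items and all small items of $R_i$.
\item $R_i$ is lumpy, $r_i\le1$, and $i$ is not stuck. Then $G_i$ is a set of $j$ large items of $W_i$ with $s(G_i)\le U$.
\item $i$ is stuck. Then $G_i$ consists of $K_i$ and all small items of $R_i$.
\end{enumerate}
The packs are disjoint, since nobody keeps an item that she has offered. In types 1--4, let $q(G_i)=v_i(G_i)$ and $u_i=0$. In type 5, let $u_i=w(K_i)-s(K_i)$ and $q(G_i)=v_i(G_i)-u_i$. Equivalently, an item of a pack costs $s(g)$ if it is offered or reserved, and $w(g)$ otherwise.

We have $q(G_i)\ge c_i$ in types 2--5. In type 2 this is Lemma~\ref{lem:split}. In types 3 and 5 the price is at least $(j-1)F+\sigma$. In type 4 it exceeds $U\ge\frac12$.

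\paragraph{This is a market.} Let $k\ne i$. The only items of $G_i$ that $k$ can value above their cost are items that she has offered. So suppose that $k$ is stuck, with parameter $j$, and that $G_i$ contains an item offered by her. Then $i$ has type 2 or 3, so $v_i(G_i)\le U$. By the last condition in the definition of stuck agents, $G_i$ contains at most $j-1$ of the items offered by $k$. None of them has greater advantage than any of the $j-1$ items of $K_k$. Hence $v_k(G_i)-q(G_i)\le u_k$.

\paragraph{Properties (a) and (b).} Packs of types 2, 3, and 5 are worth at most $U$ to every agent $k$. Indeed, if $G_i$ contains no item offered by $k$, then $v_k(G_i)\le v_i(G_i)\le U$. Otherwise, the only large items of $R_k$ in $G_i$ are the at most $j-1$ that she offered. (An item that she received lies only in her list and in the list of a stuck agent, and $i$ is not stuck.) Then~\eqref{eq:rest} applies.

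Packs of types 1 and 4 satisfy $\snd(G_i)\le s(G_i)\le U$. A pack of type 4 splits into one item and $j-1$ items, and both pieces have $w$-value at most $U$.

\paragraph{Property (c).} Let $i$ be heavy, $R'=R_i\setminus\{h_i\}$, and $z=v_i(R')$. All items of $R'$ are loose. Since $v_i(h_i)>U$,
\[
v_i(h_i)-\bigl(1-v_i(h_i)-z\bigr)\ge F+z .
\]
If $B\cap R'=\emptyset$, then $v_i(B)\le1-v_i(h_i)-z$. So $v_i(h_i)-v_i(B)\ge F+z\ge c_i$. Otherwise $B$ is one item of $R'$, say of value $y\le z$. Then $v_i(h_i)-y\ge F+z-y\ge(2F+z-y)/2\ge c_i$.
\end{proof}

\subsection{Packing the loose items}
Loose items cannot simply be added to packs, because this may create envy that spreads along long paths. We use two tools. The first compresses many items into few packs. The \emph{mass} of a set $B$ is $\sum_iv_i(B)$; the mass of $M$ is at most $n$.

\begin{lemma}\label{lem:compress}
Let $0<\delta\le1$ and $\lambda=1+\lceil\log_2(2n/\delta+1)\rceil$. A set $L$ of mass $C$ can be partitioned in polynomial time into at most $\sqrt C/\delta+2$ packs, each of which is worth at most $\max_{g\in L}v_i(g)+\lambda\delta$ to every agent $i$.
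\end{lemma}
\begin{proof}
Start with singletons, and merge two sets as long as both have mass at most $\delta/2$. At most $2n/\delta+1$ sets remain. Each is a singleton or has mass at most $\delta$.

Two sets \emph{clash} if some agent values both above $\delta$. Any partition of $L$ has at most $\sum_iv_i(L)^2/(2\delta^2)\le C/(2\delta^2)$ clashing pairs. In a phase, we choose a maximal collection of disjoint non-clashing pairs and merge each pair. This raises each agent's largest value for a set by at most $\delta$. The unpaired sets clash pairwise, so there are at most $r=\sqrt C/\delta+1$ of them. Thus each phase at least halves the excess of the number of sets over $r$. After $\lambda-1$ phases, at most $r+1$ sets remain.
\end{proof}

The second tool finds buyers for new packs.

\begin{lemma}\label{lem:auction}
Consider a market in which some packs are \emph{protected}, and $t$ unprotected packs are unmatched and have positive price. We can compute in polynomial time a market on the same packs in which protected packs keep their prices, every unmatched unprotected pack has price $0$, and the number of unmatched protected packs has grown by at most $t$.
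\end{lemma}
\begin{proof}
Take an unmatched unprotected pack $P$ of positive price. Consider the paths from $P$ that alternately go from a pack $G$ to an agent $i$ with $u_i=v_i(G)-q(G)$, and from an agent to her matched pack.

Suppose that such a path reaches an unmatched agent, a protected pack, or a pack of price $0$. Then match each agent on it to the preceding pack. Now $P$ is matched, and only the last pack, if the path ends in a pack, becomes unmatched.

Otherwise, lower the prices of all reachable packs and raise the utilities of all reachable agents at the same rate. Stop when a new agent becomes reachable or a price becomes $0$. The market conditions are preserved. After at most $n+1$ such changes, $P$ has price $0$ or a path as above exists. We repeat this for each of the $t$ packs.
\end{proof}

We can now describe the algorithm. Let $\delta=1/\lceil n^{1/60}\rceil$ and let $\lambda=O(\log n)$ be as in Lemma~\ref{lem:compress}. We assume that $n$ exceeds a sufficiently large absolute constant; otherwise we use Corollary~\ref{cor:max}. We start from the market of Lemma~\ref{lem:market}. The word ``loose'' will always refer to this initial market.

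\paragraph{Step 1: protect most packs.} A \emph{candidate} is a pack of a non-heavy agent that has mass at most $1/\delta$. If there are fewer than $\delta n$ candidates, we protect nothing. Otherwise, sort them by non-increasing price, and cut the first $\lceil\delta n\rceil$ into consecutive blocks of size $2\delta^{-41}$, ignoring the remainder. There are $\Omega(\delta^{-18})$ blocks. So the prices in some block $\mathcal B$ differ by at most $\eta=O(\delta^{18})$. We protect $\mathcal B$ and all candidates after it.

In both cases, at most $2\delta n$ packs of non-heavy agents are unprotected. No protected pack is more than $\eta$ more expensive than a pack of $\mathcal B$.

\paragraph{Step 2: compress the loose items.} Lemma~\ref{lem:compress} turns them into $t_1=O(\delta^{-31})$ packs. Add these to the market as unmatched, unprotected packs of price $1$, and apply Lemma~\ref{lem:auction}.

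\paragraph{Step 3: compress again.} Remove the at most $t_1$ unmatched protected packs. Their items have mass at most $t_1/\delta$. So Lemma~\ref{lem:compress} turns them into $t_2=O(\delta^{-17})$ packs. Add these as in Step 2 and apply Lemma~\ref{lem:auction}.

\paragraph{Step 4: hide the rest.} Remove the at most $t_2$ unmatched protected packs, and split each into two pieces as in Lemma~\ref{lem:market}(b). Let $\theta=\delta^{20}$. Merge each piece $Y$ into a different matched pack $H\in\mathcal B$, chosen so that no agent values both $Y$ and $H$ above $\theta$. The pack $H\cup Y$ inherits the price and the agent of $H$.

Such a choice exists. At most $1/(\delta\theta)$ agents value $Y$ above $\theta$, and each of them values at most $1/\theta$ packs above $\theta$. This excludes at most $\delta^{-41}$ packs of $\mathcal B$. At most $t_1+3t_2<\delta^{-41}$ others have been removed or already used.

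\medskip
We now have a partition $\G$ of $M$. The algorithm applies Lemma~\ref{lem:iter} to it with $\tau=U+\lambda\delta$.

\begin{lemma}\label{lem:final}
Every $G\in\G$ has $\snd(G)\le\tau$, and $\sum_{G\in\G}\min\{\tau,\Delta(G)\}\ge b(M)/2-O(n\lambda\delta)$.
\end{lemma}
\begin{proof}
For unchanged initial packs, the first statement is Lemma~\ref{lem:market}(a). Every item worth more than $U$ to somebody forms an unprotected initial pack. So the packs created in Steps 2 and 3 are worth at most $U+\lambda\delta$ to everybody. In Step 4, $v_i(H\cup Y)\le\max\{v_i(H),v_i(Y)\}+\theta$. This is at most $U+\theta\le\tau$ for all agents but one.

After Step 4, the market inequalities hold for all unmerged packs. For a merged pack, we claim that
\[
v_i(H\cup Y)\le u_i+q(H)+\theta+\eta\qquad\text{for all }i.
\]
This is clear if $v_i(Y)\le\theta$. Otherwise $v_i(H)\le\theta$. Also, $Y$ comes from a protected pack, so $v_i(Y)\le u_i+q(H)+\eta$. The errors of all merged packs add up to at most $E=2t_2(\theta+\eta)=O(\delta)$.

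Let $\Psi=\sum_iu_i+\sum_{G\in\G}q(G)$. Unmatched agents have utility $0$ and unmatched packs of $\G$ have price $0$. So the current matching shows that $\Phi(\G)\ge\Psi$. Any matching that avoids $G$ has weight at most $\Psi-q(G)+E$. Hence $\Delta(G)\ge q(G)-E$. In particular, if $G_i$ is protected and was never removed, then the pack of $\G$ that it has become has contribution at least $c_i-E$.

If $i$ is heavy, then $\{h_i\}\in\G$. Take a best matching that avoids this pack, and move $i$ to it. This shows that $\Delta(\{h_i\})\ge v_i(h_i)-v_i(G)$, where $G$ is the pack she leaves ($G=\emptyset$ if she was unmatched). Either $G$ contains no loose item, or it was created in Step 2. In the latter case it is worth at most $\lambda\delta$ more to her than some loose item. By Lemma~\ref{lem:market}(c), $\Delta(\{h_i\})\ge c_i-\lambda\delta$.

These two bounds cover all but $2\delta n+t_1+t_2=O(\delta n)$ agents, and different agents correspond to different packs. Since $c_i\le\frac12\le\tau$ and $\sum_ic_i=b(M)/2$, the lemma follows.
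\end{proof}

Every step takes polynomial time. Combining Lemmas~\ref{lem:opt}, \ref{lem:iter}, and~\ref{lem:final} as in~\eqref{eq:goal}, we obtain the main result of this section.

\begin{theorem}\label{thm:upper}
Given non-negative additive valuations with $\max v=1$, the algorithm computes in polynomial time an envy-free pair $(X,\pi)$ with
\[
\sum_i\pi_i\le\frac{n+\chi}{2}+O\!\left(n^{59/60}\log n\right)\qquad\text{and}\qquad\max_i\pi_i\le\frac{1+\mu}{2}+O\!\left(n^{-1/60}\log n\right).
\]
\end{theorem}

Fix $\epsilon>0$. The error in the total is at most $\epsilon n$ unless $n$ is bounded by a constant that depends on $\epsilon$. For constant $n$, the algorithm of~\cite{CI21} finds a total subsidy of at most $\chi+\epsilon$ in polynomial time. Since $\chi\le n$, a total of $(n+\chi)/2+\epsilon n$ is achievable in polynomial time for all $n$. For normalized valuations, this is at most $\chi+(\frac12+\epsilon)\sumv v$.

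\section{Hardness of saving more than half}\label{sec:hard}
We now show that Theorem~\ref{thm:upper} and Corollary~\ref{cor:max} are tight over the whole range of the optimum.

\begin{theorem}\label{thm:hard}
Fix a rational $\alpha\in[0,1)$ and $\epsilon>0$. For normalized additive valuations, it is NP-hard to distinguish between the following two cases:
\begin{itemize}
\item $\mu\le\alpha$, and hence $\chi\le\alpha n$;
\item $\mu\ge\frac{1+\alpha}2-\epsilon$ and $\chi\ge\left(\frac{1+\alpha}2-\epsilon\right)n$.
\end{itemize}
\end{theorem}

For $\alpha=0$, the theorem implies that approximating SMEF within an additive term of $(\frac12-\epsilon)\sumv v$ is NP-hard for every $\epsilon>0$, even for normalized valuations.

We reduce from Label Cover. An instance is a bipartite graph, two alphabets $\Sigma$ and $\Sigma'$, and a map $\varphi_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling assigns labels from $\Sigma$ to the left vertices and labels from $\Sigma'$ to the right vertices. It satisfies $e=(x,z)$ if $\varphi_e$ maps the label of $x$ to the label of $z$. For every $\gamma>0$, there are constant-size alphabets for which it is NP-hard to distinguish instances where all edges can be satisfied from instances where at most a $\gamma$ fraction can~\cite{ALM98,R98}.

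\subsection{The reduction}
Let $a=(1+\alpha)/2$ and $\bar a=1-a$, so that $\bar a+\alpha=a$. Choose a prime $k\ge5$ with $1/k\le\min\{\bar a,\epsilon/4\}$. Let $D=k^2+k$ and fix $\gamma<1/(Dk^2)$.

The instance is built from \emph{nodes} and \emph{observers}. A node $t$ has a set $Q_t\subseteq\Sigma$, an agent $A_t$, a \emph{key} item, and $k^2$ \emph{token} items. A \emph{trigger} of $t$ is a set of $k$ of its tokens. An observer is an agent associated with a node and one of its triggers. She has a new \emph{private} item and $k$ \emph{target} items, which are specified below. The non-zero values of these agents are as follows.
\begin{center}
\begin{tabular}{r|ccc}
$A_t$ & her key: $a$ & each of her tokens: $\bar a/k^2$ & \\\hline
observer & each target: $a/k$ & each token of her trigger: $(\bar a-1/k)/k$ & private item: $1/k$
\end{tabular}
\end{center}
The nodes, observers, and remaining agents are these.
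\begin{itemize}
\item \emph{Trees.} Each left vertex $x$ has a tree of nodes whose root has label set $\Sigma$. A \emph{guard} agent values the key of the root at $1$ and nothing else. A node $t$ with $|Q_t|<k$ is a leaf. Otherwise, fix distinct labels $\ell_1,\dots,\ell_k\in Q_t$. For each trigger of $t$, create one observer and $k$ new children of $t$ with label sets $Q_t\setminus\{\ell_1\},\dots,Q_t\setminus\{\ell_k\}$. The keys of these children are her targets.

\item \emph{Teams.} Choose $D$ distinct edges $e_1,\dots,e_D$ at a common right vertex. For each $p$, choose a leaf $t_p$ in the tree of the left endpoint of $e_p$, and a trigger $S_p$ of $t_p$. For every such choice in which the sets $\varphi_{e_p}(Q_{t_p})$ are pairwise disjoint, create a \emph{team}. It has $k^2$ new items, identified with the points of the affine plane of order $k$, and $D$ new observers. The $p$th observer has node $t_p$ and trigger $S_p$, and her targets are the points of the $p$th line. Recall that the plane has $k^2+k$ lines, each with $k$ points, and two lines share at most one point.

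\item \emph{Dummies.} Let $N_0$ be the total number of agents and items created so far. Add $n_0=kN_0$ dummy agents and $n_0$ \emph{filler} items. Each dummy values each filler at $1/n_0$, and values nothing else.
\end{itemize}
Every agent has total value $1$. The trees have constant size and $D$ is constant, so the construction takes polynomial time.

\subsection{Lower bound on subsidies}
Suppose that there is an envy-free pair $(X,\pi)$ with all payments below $a-2/k$. We will find a labeling that satisfies more than a $\gamma$ fraction of the edges.

\begin{claim}\label{cl:step}
If $A_t$ does not hold her key, then she holds some trigger $S$ of $t$, and every observer with node $t$ and trigger $S$ holds one of her targets.
\end{claim}
\begin{proof}
Let $y\le\bar a$ be the value of $A_t$ for her own bundle. She does not envy the holder of her key, so her payment is at least $a-y\ge\alpha$. Her payment is also below $a-2/k$, so $y>2/k$. Hence she holds at least $k$ tokens; let $S$ be a set of $k$ of them.

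An observer with trigger $S$ and no target has value at most $1/k$. In order not to envy $A_t$, she needs a payment of at least $(\bar a-1/k)+\alpha-1/k=a-2/k$. This is impossible.
\end{proof}

Each guard holds the key of her root, since otherwise she needs a payment of $1$. We apply Claim~\ref{cl:step} repeatedly down the tree of each left vertex $x$. At an internal node, an observer holds the key of a child, so the claim applies to that child. We arrive at a leaf $t(x)$ and a trigger $S(x)$ such that every observer with this node and trigger holds a target. The list $Q_{t(x)}$ is non-empty and has fewer than $k$ labels.

Fix a right vertex $z$, and let $P_e=\varphi_e(Q_{t(x)})$ for each edge $e=(x,z)$. No $D$ of these sets are pairwise disjoint. Otherwise, the corresponding leaves and triggers define a team whose $k^2+k$ observers each hold one of only $k^2$ items.

Take a maximal collection of edges at $z$ whose sets $P_e$ are pairwise disjoint. The union of these sets has fewer than $Dk$ labels and meets every $P_e$. So some label lies in $P_e$ for at least a $1/(Dk)$ fraction of the edges at $z$. Give this label to $z$, and give each left vertex $x$ a uniformly random label from $Q_{t(x)}$. In expectation, at least a $1/(Dk^2)>\gamma$ fraction of all edges is satisfied.

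Thus, if at most a $\gamma$ fraction of the edges can be satisfied, every envy-free pair pays some agent at least $a-2/k$. In particular, $\mu\ge a-\epsilon$. No dummy envies that agent, and the values of the dummies for their own bundles add up to at most $1$. Since $n-n_0\le n/k$ and $1\le n/k$, we get
\[
\chi\ge n_0(a-2/k)-1\ge(a-4/k)\,n\ge(a-\epsilon)\,n .
\]

\subsection{Upper bound on minimum subsidies}
Now suppose that some labeling satisfies all edges. A node $t$ in the tree of $x$ is \emph{active} if $Q_t$ contains the label of $x$. An observer is active if her node is.

Roots are active, and so is the parent of any active node. For an active observer of an internal node, at least $k-1$ of the targets are keys of active nodes. A team has at most one active observer. Indeed, if $t_p$ is active, then $\varphi_{e_p}(Q_{t_p})$ contains the label of the right vertex, and these sets are disjoint.

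We allocate and pay as follows.
\begin{itemize}
\item Each guard gets the key of her root and payment $0$.
\item If $t$ is active, $A_t$ gets all her tokens and payment $\alpha$. Otherwise she gets her key and payment $0$.
\item Each observer gets her private item. An active observer of an internal node also gets those of her targets that are keys of active nodes. An active observer in a team gets all her targets. Active observers are paid $0$ and inactive ones are paid $\alpha$.
\item Each dummy gets one filler and payment $\alpha$. The remaining items, which are tokens of inactive nodes and team items, go to distinct dummies.
\end{itemize}

We check that nobody is envious. A guard has utility $1$ and values no other bundle. A dummy has utility $1/n_0+\alpha$, and no bundle contains two fillers.

Every agent $A_t$ has utility $a\ge\alpha$. If $t$ is active, the only item that she values in another bundle is her key, and its holder is paid $0$. If $t$ is inactive, every other bundle contains at most one of her tokens, and $\bar a/k^2+\alpha\le a$.

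An active observer has utility at least $1/k+a(k-1)/k\ge a$. She values the bundle and payment of the agent of her node at $\bar a-1/k+\alpha<a$. The only other item that she values outside her bundle is at most one target. That target is the key of an inactive node, whose agent is paid $0$.

An inactive observer has utility $1/k+\alpha$. The tokens of her trigger are held by distinct dummies. If her node is internal, her targets are held by the distinct agents of inactive children. If she belongs to a team, its active observer (if any) holds at most one of her targets, and the rest are held by distinct dummies. So every other bundle contains at most one item that she values, and that item is worth at most $1/k$ to her.

Hence $\mu\le\alpha$, which completes the proof of Theorem~\ref{thm:hard}.

\section{Concluding remarks}\label{sec:end}
For additive goods, we have determined up to $\epsilon n\max v$ how much a polynomial-time algorithm may have to pay at each level of the optimum, assuming $\mathrm P\ne\mathrm{NP}$. It is the midpoint between the optimum and the cost of giving everything to one agent.

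Our guarantee for the total subsidy is asymptotic, and its error term decays too slowly to be useful for realistic $n$. The error arises only in Lemma~\ref{lem:final}, from packing the loose items. It would be interesting to know whether $(n\max v+\chi)/2$ can be achieved with no error term, as Corollary~\ref{cor:max} achieves the analogous bound for the largest payment.

Our threshold against $\sumv v$ concerns normalized valuations. When the agents' total values differ widely, $\sumv v$ can be much smaller than $n\max v$, and our results do not determine the best guarantee against that benchmark.

\end{document}
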